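# Minimal order of differential equations for soft-edge Jánossy densities of random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The soft-edge Jánossy density $J_k^\beta(t_1,\dots,t_k;s)$ describes the event that the only scaled eigenvalues above $s$ lie at $k$ given loci $t_1>\dots>t_k>s$. For $\beta=2$ the Tracy–Widom method computes it from differential equations in $s$, with the loci held fixed. We determine how small such a system can be in the three classical symmetry classes. For every $k\ge0$ and every choice of fixed loci, the least order of an algebraic differential equation in $s$ satisfied by $J_k^\beta$ is $k+3$ for $\beta=1,2$, and $\binom{k+3}{2}+1$ for $\beta=4$. Each locus thus costs exactly one Riccati equation in the orthogonal and unitary classes, whereas no algebraic system of size linear in $k$ exists in the symplectic class. The lower bounds follow from an algebraic independence theorem for the Airy resolvent and its integrals.

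## 1. Introduction

Since the work of Tracy and Widom [1–3], distributions of extremal eigenvalues of random matrices have been characterized by small systems of ordinary differential equations (ODEs). At the soft edge the distribution functions $F_\beta$ of the largest eigenvalue are given by

$$
(\log F_2)''=-q^2,\qquad F_1^2=F_2\,e^{-\mu},\qquad F_4^2=F_2\cosh^2\frac\mu2,\qquad \mu=\int_s^\infty q, \tag{1}
$$

where $q$ is the Hastings–McLeod solution of $q''=sq+2q^3$.

Nishigaki [4] extended the method to Jánossy densities by showing that its criteria survive conditioning on the loci of $k$ particles (see also Ref. [5]). For the Airy kernel and $k=1$ he obtained ten ODEs and a quadrature, and the size of his system grows linearly with $k$. He regarded an extension to the orthogonal and symplectic classes as unpromising.

The aim of this article is to find how far this construction can be improved at the soft edge. For an analytic function $f(s)$ put

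$$
\operatorname{ord}f=\operatorname{trdeg}_{\mathbb C(s)}\mathbb C(s)(f,f',f'',\dots).
$$

This is the least order of a nonzero polynomial ODE satisfied by $f$. Say that a *system of size $n$ computes $f$* if there are functions $y_1,\dots,y_n$ such that $f$ and all $y_i'$ are algebraic over $\mathbb C(s,y_1,\dots,y_n)$. Then all derivatives of $f$ are algebraic over that field, so $n\ge\operatorname{ord}f$. The coefficients of the system may depend on the loci in any manner. We prove that for all fixed $t_1>\dots>t_k$, as functions of $s<t_k$,

$$
\operatorname{ord}J_k^1=\operatorname{ord}J_k^2=k+3,\qquad \operatorname{ord}J_k^4=\binom{k+3}2+1, \tag{2}
$$

and we give systems of these sizes. In particular, the eleven equations of Ref. [4] can be replaced by four, but not by three. The orthogonal class costs no more than the unitary one. The symplectic class requires a new transcendental function for every *pair* of loci.

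Earlier works give representations of these densities. For $\beta=2$, Refs. [6–8] use Painlevé II and associated linear problems, and Ref. [8] treats arbitrary $k$ with the differences $t_j-s$ held fixed. For $\beta=1,4$, the Pfaffian form is found in Ref. [9] and an approach through skew-orthogonal polynomials in Ref. [10]. The idea of reducing these two classes to the scalar Airy resolvent comes from Ref. [3]. The closest lower bounds we know involve no loci: the algebraic independence of $q$ and $q'$, which follows from the irreducibility of Painlevé II [11], and that of an Airy function, its derivative and its antiderivative [12]. We are not aware of an earlier lower bound that grows with $k$.

The article is organized as follows. In Sect. 2 we express the densities through one explicit system. In Sect. 3 we prove that its unknowns are algebraically independent. In Sect. 4 we determine how many of them a single density retains, which proves Eq. (2). Section 5 discusses the scope of the result.

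## 2. Jánossy densities at the soft edge

We write $f\wedge h=f(x)h(y)-h(x)f(y)$, $\epsilon(x)=\frac12\operatorname{sgn}x$, and

$$
[h]=\begin{pmatrix}h&h_y\\ h_x&h_{xy}\end{pmatrix}\quad\text{for }h=h(x,y),\qquad E=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
$$

Let $K=(\mathrm{Ai}\wedge\mathrm{Ai}')/(x-y)$, $A(x)=\int_x^\infty\mathrm{Ai}$, and $G(x,y)=\int_x^\infty K(u,y)\,du-\frac12A(x)A(y)$. The correlation functions are $\rho_n=\det(K(x_i,x_j))$ for $\beta=2$, and $\rho_n=\operatorname{Pf}(\mathsf K_\beta(x_i,x_j))$ for $\beta=1,4$, where

$$
\mathsf K_4=\tfrac12[G],\qquad \mathsf K_1=[G+\tfrac12A\wedge1]+\operatorname{diag}(\epsilon(x-y),0).
$$

These are the kernels of Ref. [13] in antisymmetric form. The Jánossy density is

$$
J_k^\beta(t;s)=\sum_{n\ge0}\frac{(-1)^n}{n!}\int_{(s,\infty)^n}\rho_{k+n}(t_1,\dots,t_k,x_1,\dots,x_n)\,dx. \tag{3}
$$

### 2.1 The Airy resolvent

Let $R(x,y)$ be the resolvent kernel of $\mathbf K_{(s,\infty)}$ and $Q=(\mathbb I-\mathbf K_{(s,\infty)})^{-1}\mathrm{Ai}$, both continued analytically to all real arguments. Put $r(x)=R(x,s)$, $\sigma=R(s,s)$ and $W=(\partial_x+\partial_s)Q$. We use the following results of Refs. [1, 2]: $Q(s)=q$, and

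$$
\begin{gathered}
R=\frac{Q\wedge W}{x-y},\qquad \partial_sR=-r(x)r(y),\qquad(\partial_x+\partial_y+\partial_s)R=-Q(x)Q(y),\\
\partial_sQ=-qr,\qquad \sigma=(\log F_2)'=q'^2-sq^2-q^4.
\end{gathered}\tag{4}
$$

In their notation $W=P-uQ$. Setting $y=s$ and applying $\partial_x+\partial_s$ gives

$$
\begin{gathered}
r=\frac{q'Q-qW}{x-s},\qquad \partial_sr=-qQ-r_x,\qquad\partial_sW=q^2Q-q'r,\\
Q_x=W+qr,\qquad W_x=(x+q^2)Q+q'r.
\end{gathered}\tag{5}
$$

Since $\|\mathbf K_{(s,\infty)}\|\le\|\mathbf K_{(s_0,\infty)}\|<1$ for $s\ge s_0$, we have $Q=O(e^{-x})$ and $R,R_x,R_y=O(e^{-x-y})$, uniformly for $x,y,s\ge s_0$. For $\beta=2$ the standard formula [4, 14] is

$$
J_k^2=F_2\det(R(t_i,t_j)). \tag{6}
$$

Next define

$$
U(x)=\int_x^\infty Q,\qquad V(x)=\int_x^\infty r,\qquad T(x,y)=\int_x^\infty R(u,y)\,du,
$$

and $Z(x,y)=\frac12(T(x,y)-T(y,x))$. Integrating Eqs. (4) and (5) yields

$$
\begin{gathered}
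\partial_sU=-qV,\qquad\partial_sV=r-qU,\qquad\partial_sZ=-\tfrac12V\wedge r,\\
T(x,y)+T(y,x)=U(x)U(y)-V(x)V(y).
\end{gathered}\tag{7}
$$

In particular $\frac d{ds}U(s)=-q(1+V(s))$ and $\frac d{ds}V(s)=-qU(s)$. Hence $U(s)=\sinh\mu$ and $V(s)=\cosh\mu-1$. We set $\tau=\tanh(\mu/2)$.

### 2.2 The Pfaffian cases

The following lemma identifies the Pfaffian Jánossy kernel by its evolution in $s$.

**Lemma 1.** *Let $\beta\in\{1,4\}$. Let $\mathsf L_s(x,y)=-\mathsf L_s(y,x)^t$ be $2\times2$ kernels, continuous and piecewise $C^1$ in $s$, which tend pointwise to $\mathsf K_\beta$ as $s\to\infty$. Assume that the $(a,b)$ entry is $O(e^{-(a-1)x-(b-1)y})$ uniformly for $x,y,s$ bounded below, and that for $s\ne x,y$*

$$
\partial_s\mathsf L_s(x,y)=-\mathsf L_s(x,s)\,E\,\mathsf L_s(y,s)^t. \tag{8}
$$

*Write $\mathsf L_s(s,s)=\ell(s)E$. Then $J_k^\beta=\exp(-\int_s^\infty\ell)\operatorname{Pf}(\mathsf L_s(t_i,t_j))$.*

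*Proof.* Denote the right-hand side by $\mathcal J_k(t;s)$, for arbitrary real $t_i$. For an antisymmetric $2k\times2k$ matrix $M$ and a $2k\times2$ matrix $B$,

$$
\operatorname{Pf}\begin{pmatrix}M&B\\-B^t&\ell E\end{pmatrix}=\ell\operatorname{Pf}M+\frac d{du}\operatorname{Pf}(M-uBEB^t)\Big|_{u=0}.
$$

This follows from the Schur complement formula, because the Pfaffian is affine along a direction of rank two. With Eq. (8) it gives

$$
\partial_s\mathcal J_k(t;s)=\mathcal J_{k+1}(t,s;s). \tag{9}
$$

Hence $\mathcal J_k(t;s)=\rho_k(t)-\int_s^\infty\mathcal J_{k+1}(t,x;x)\,dx$. Iteration produces the series (3). After $n$ steps the remainder is an integral over $s<x_1<\dots<x_n$. By Hadamard's inequality it is at most $C^{k+n}(2k+2n)^{(k+n)/2}/n!$, which tends to zero. ∎

*Symplectic class.* Put $g=Z+\frac\tau2U\wedge V$ and $\xi=V-\tau U$. The last identity of Eq. (7), together with $T(x,s)=V(x)$ and the values of $U(s),V(s)$, gives

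$$
g(x,s)=\xi(x),\qquad g_y=R-\tfrac12(U-\tau V)(x)\,Q(y)+\tfrac12\xi(x)r(y). \tag{10}
$$

Let $\omega(x)=g_y(x,s)=r-\frac q2(U-\tau V)+\frac\sigma2\xi$. Since $\tau'=-\frac q2(1-\tau^2)$, Eq. (7) gives

$$
\partial_sg=-\tfrac12\,\xi\wedge r+\tfrac12\tau'\,U\wedge V=-\tfrac12\,\xi\wedge\omega. \tag{11}
$$

Thus $\mathsf L_s=\frac12[g]$ satisfies Eq. (8), with $\ell=\frac12(\sigma-q\tau)$. The bounds of Sect. 2.1 give the remaining hypotheses, with $g\to G$. Therefore

$$
J_k^4=2^{-k}F_4\operatorname{Pf}([g](t_i,t_j)). \tag{12}
$$

*Orthogonal class.* Put

$$
b=\tfrac12(Q+r),\qquad D=\tfrac14(R_y-R_x+Q\wedge r),\qquad d(x)=D(x,s).
$$

Equations (4) and (5) give $d=-\frac12r_x+\frac12(\sigma-q)b$, and then

$$
\partial_sb=d-b(s)\,b,\qquad\partial_sD=b\wedge d. \tag{13}
$$

Let $\theta(x)=1_{x<s}$ and $\mathcal If(x)=\int_{\min(x,s)}^sf$, so that $\partial_s\mathcal If=\theta f(s)+\mathcal I\partial_sf$. Take

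$$
\mathsf L_s=\begin{pmatrix}\epsilon(x-y)+(\mathcal Ib)\wedge1-2\mathcal I_x\mathcal I_yD&b(y)+2\mathcal I_xD\\-b(x)+2\mathcal I_yD&-2D\end{pmatrix}.
$$

The rows of $\mathsf L_s(x,s)$ are $(f,h)$ and $(-b,-2d)$, where $f=\frac12-\theta+\mathcal Ib$ and $h=b(s)+2\mathcal Id$. By Eq. (13), the $(1,1)$, $(1,2)$ and $(2,2)$ entries of $\partial_s\mathsf L_s$ are

$$
-f\wedge h,\qquad 2f(x)d(y)-h(x)b(y),\qquad-2b\wedge d.
$$

This is Eq. (8), and $\ell=b(s)=\frac12(q+\sigma)$. As $s\to\infty$ we have $b\to\frac12\mathrm{Ai}$ and $-2D\to G_{xy}$. The bounds of Sect. 2.1 then give $\mathsf L_s\to\mathsf K_1$ and the estimate required in Lemma 1.

For $t_1>\dots>t_k\ge s$, all terms containing $\mathcal I$ vanish. The Pfaffian is then the top coefficient of $e^\Omega$, where, in anticommuting variables $e_i,f_i$,

$$
\Omega=\tfrac12\sum_{i<j}e_ie_j+\Big(\sum_ie_i\Big)\Big(\sum_jb(t_j)f_j\Big)-2\sum_{i<j}D(t_i,t_j)f_if_j.
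$$

The middle term has square zero, and $\operatorname{Pf}(\operatorname{sgn}(j-i))=1$ in every even size. Hence

$$
J_k^1=F_1\Pi_k,\qquad\Pi_k=\begin{cases}\operatorname{Pf}(D(t_i,t_j))&(k\text{ even}),\\[2pt] \operatorname{Pf}\begin{pmatrix}D(t_i,t_j)&b(t_i)\\-b(t_j)&0\end{pmatrix}&(k\text{ odd}).\end{cases} \tag{14}
$$

This is a counterpart of the Pfaffian formula for averages of characteristic polynomials [15].

### 2.3 A closed system

Write $Q_j=Q(t_j)$, $Z_{ij}=Z(t_i,t_j)$, and so on. With $r_j=(q'Q_j-qW_j)/(t_j-s)$ we have

$$
\begin{aligned}
q''&=sq+2q^3,&\tau'&=-\tfrac q2(1-\tau^2),\\
Q_j'&=-qr_j,&W_j'&=q^2Q_j-q'r_j,\\
U_j'&=-qV_j,&V_j'&=r_j-qU_j,\\
Z_{ij}'&=-\tfrac12(V_ir_j-r_iV_j).
\end{aligned}\tag{15}
$$

Equations (4), (5) and (10) express the entries in Eqs. (6), (12) and (14) through these unknowns. For example, $R(t_j,t_j)=W_j^2-(t_j+q^2)Q_j^2-(t_j-s)r_j^2$. Consequently

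$$
J_k^\beta=F_\beta\,\mathcal P_\beta, \tag{16}
$$

where $\mathcal P_\beta$ is a polynomial over $\mathbb C(s)$ in the unknowns of Eq. (15), including $q'$. For $\beta=1,2$ it involves only $q,q',Q_j,W_j$.

All the unknowns are real analytic in $s\in\mathbb R$. An algebraic relation valid for $s<t_k$ may therefore be tested as $s\to+\infty$.

## 3. Algebraic independence of the unknowns

### 3.1 Iterated integrals of an Airy function

We use two classical facts.

* The differential Galois group of $a''=sa$ over $\mathbb C(s)$ is $\mathrm{SL}(2,\mathbb C)$ [16]. In particular, a nonzero solution and its derivative are algebraically independent over $\mathbb C(s)$.
* Ostrowski's theorem [17]. Let $\mathbb L\subset\mathbb F$ be differential fields with constants $\mathbb C$, and let $y_i\in\mathbb F$ satisfy $y_i'\in\mathbb L$. If the $y_i$ are algebraically dependent over $\mathbb L$, then a nontrivial $\mathbb C$-linear combination of them lies in $\mathbb L$.

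The next lemma follows the pattern of independence results for Chen's iterated integrals [18].

**Lemma 2.** *Work in a differential extension of $\mathbb C(s)$ with constants $\mathbb C$. Let $a\ne0$ solve $a''=sa$. For $1\le j\le k$ let $\varrho_j=\lambda_j(a,a')/(t_j-s)$, where $\lambda_j$ is a nonzero linear form over $\mathbb C$. Choose primitives*

$$
X_0=\int a,\qquad X_j=\int\varrho_j,\qquad\int a\varrho_j,\qquad\int a'\varrho_j,\qquad\int a^4, \tag{17}
$$

*and $Y_{ij}=\int(X_iX_j'-X_i'X_j)$ for $0\le i<j\le k$. These primitives, together with $a$ and $a'$, are algebraically independent over $\mathbb C(s)$.*

*Proof.* First, no irreducible $\pi\in\mathbb C[s,a,a']$ divides $\pi'$. This is clear for $\pi\in\mathbb C[s]$. Otherwise $\pi'/\pi$ would lie in $\mathbb C[s]$, since differentiation does not raise the degree in $(a,a')$. The Galois group would then act on $\pi$ by a character, hence trivially, forcing $\pi\in\mathbb C(s)$.

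It follows that each pole of an element $h\in\mathbb C(s,a,a')$ is a pole of $h'$ of order at least two. Suppose $h'$ is a linear combination of the integrands in Eq. (17). These have at most simple poles, so $h$ is a polynomial and $h'$ has no poles. The residue of the combination at $s=t_j$ has the form $\lambda_j\cdot(c_j+c_j'a+c_j''a')$, so these three coefficients vanish. We are left with $h'=c_0a+c_*a^4$.

If $\alpha a+\gamma a'$ is the linear part of $h$, then $\alpha=-\gamma'$ and $s\gamma-\gamma''=c_0$. Since $\gamma$ is a polynomial, $c_0=0$.

The remaining identity holds for every solution of Airy's equation. Substitute the sum of the two formal solutions $e^{\pm\frac23s^{3/2}}s^{-1/4}(1+\cdots)$. The term $s^{-1}$ without an exponential factor has coefficient $6$ in $a^4$ and coefficient $0$ in $h'$. Hence $c_*=0$. By Ostrowski's theorem the primitives (17) are independent over $\mathbb C(s,a,a')$.

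Let $\mathbb L$ be the field they generate over $\mathbb C(s,a,a')$. The derivations $\partial_i=\partial/\partial X_i$ of $\mathbb L$ commute with $d/ds$. Suppose that $h=\sum_{i<j}c_{ij}Y_{ij}\in\mathbb L$, and extend $c_{ij}$ antisymmetrically. Then $(\partial_ih)'=\sum_jc_{ij}X_j'$, so $\partial_ih-\sum_jc_{ij}X_j$ is constant. Thus $c_{ij}=\partial_j\partial_ih$ is also symmetric, and so vanishes. A second application of Ostrowski's theorem finishes the proof. ∎

### 3.2 Independence of the resolvent data

**Theorem 1.** *For any distinct real $t_1,\dots,t_k$, the functions*

$$
q,\ q',\ \tau,\ F_2,\qquad Q_j,\ W_j,\ U_j,\ V_j\quad(1\le j\le k),\qquad Z_{ij}\quad(i<j)
$$

*are algebraically independent over $\mathbb C(s)$.*

*Proof.* Let $\zeta=\frac23s^{3/2}$, and let $z$ be a symbol with $z'=-s^{1/2}z$. The differential field $\mathbb C((s^{-1/4}))((z))$ has constants $\mathbb C$. For $\nu\ne0$, differentiation is bijective on $z^\nu\mathbb C((s^{-1/4}))$, and we take primitives within these spaces.

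Say that $y(s)$ has *weight* $\nu$ and *leading part* $\hat y=z^\nu\psi$ if $e^{\nu\zeta}y$ has the asymptotic expansion $\psi\in\mathbb C((s^{-1/4}))$ as $s\to+\infty$. Leading parts multiply, and those of equal weight add. If $y\to0$ and $y'$ has weight $\nu\ge1$, integration by parts shows that $y$ has weight $\nu$ and $\hat y=\int\widehat{y'}$.

Functions with algebraically independent leading parts are algebraically independent. Indeed, given a polynomial relation, let $\nu$ be the lowest weight of its monomials. The other monomials are $O(s^ce^{-(\nu+1)\zeta})$ for some $c$. Hence the part of weight $\nu$ is a relation among the leading parts.

By the Neumann series, $q$ and $q'$ have weight one, with leading parts $a$ and $a'$, where $a$ is the formal series of $\mathrm{Ai}$. The same series shows that $\tau,V_j,Q_j,W_j,U_j,Z_{ij}$ differ by $O(s^ce^{-\zeta})$ from their limits

$$
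0,\quad0,\quad\mathrm{Ai}(t_j),\quad\mathrm{Ai}'(t_j),\quad A_j:=A(t_j),\quad G(t_i,t_j).
$$

Thus $\hat r_j=\varrho_j$ with $\lambda_j=\mathrm{Ai}(t_j)a'-\mathrm{Ai}'(t_j)a\neq0$. After subtracting these limits, we read off from Eq. (15) that

$$
\begin{gathered}
\hat\tau=-\tfrac12X_0,\qquad\hat V_j=X_j-A_jX_0,\\
\hat Q_j=-\int a\varrho_j,\qquad\hat W_j=-\int a'\varrho_j+\mathrm{Ai}(t_j)(sa^2-a'^2),\\
\hat U_j=\tfrac12(Y_{0j}-X_0X_j+A_jX_0^2),\\
\hat Z_{ij}=-\tfrac12Y_{ij}+\tfrac14A_i(Y_{0j}+X_0X_j)-\tfrac14A_j(Y_{0i}+X_0X_i).
\end{gathered}
$$

The first line has weight one and the others have weight two.

Finally put $\phi=\frac13(2s\sigma+qq')$, a polynomial in $s,q,q'$ which has weight two. Equation (4) gives $\phi'=\sigma+q^4$, so $\log F_2=\phi+\int_s^\infty q^4$. Therefore $F_2-1-\phi-\frac12\phi^2$ has weight four and leading part $-\int a^4$.

These leading parts arise from the elements of Lemma 2 by an invertible triangular substitution. They are therefore independent. ∎

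## 4. Minimal order of the Jánossy densities

**Theorem 2.** *Let $k\ge0$ and fix real $t_1>\dots>t_k$. As a function of $s<t_k$ (of $s\in\mathbb R$ if $k=0$), $J_k^\beta$ has order $k+3$ for $\beta=1,2$, and order $\binom{k+3}2+1$ for $\beta=4$.*

The proof occupies Sects. 4.1–4.4.

### 4.1 Upper bound and reduction to a linear system

By Theorem 1 we may treat the unknowns as indeterminates, on which Eq. (15) defines a derivation $\delta$. Put $\Sigma=\partial_s\log J_k^\beta$.

The system (15) is invariant under the scalings

$$
(Q_j,W_j,U_j,V_j)\mapsto c_j(Q_j,W_j,U_j,V_j),\qquad Z_{ij}\mapsto c_ic_jZ_{ij},
$$

which multiply $\mathcal P_\beta$ by a constant. Hence $\Sigma$ is a rational function of $s$ and the invariants. For $\beta=1,2$ the relevant invariants are $q,q'$ and $m_j=W_j/Q_j$, which obey

$$
q''=sq+2q^3,\qquad m_j'=q^2+\frac{(q'-qm_j)^2}{s-t_j}. \tag{18}
$$

For $\beta=4$ we add $\tau$, $U_j/Q_j$, $V_j/Q_j$ and $Z_{ij}/(Q_iQ_j)$. The invariants satisfy a closed rational system of size

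$$
n_1=n_2=k+2,\qquad n_4=3+3k+\binom k2=\binom{k+3}2.
$$

Adjoining $J'=\Sigma J$ proves $\operatorname{ord}J_k^\beta\le n_\beta+1$.

By Eq. (1), $F_\beta$ or $F_\beta^2$ equals $F_2$ times a nonzero rational function of $\tau$. Theorem 1 and Eq. (16) then show that $J_k^\beta$ is transcendental over the field generated by the unknowns of Eq. (15). It remains to prove $\operatorname{ord}\Sigma\ge n_\beta$.

Give $q,q',\tau,V_j$ degree one, and all other unknowns and $s$ degree zero. Then $\delta=\delta_0+\delta_2$, where $\delta_2$ raises the degree by two and $\delta_0$ preserves it. The derivation $\delta_0$ describes the system

$$
q''=sq,\qquad\tau'=-\tfrac q2,\qquad V_j'=r_j-qU_j,\qquad Q_j,W_j,U_j,Z_{ij}\ \text{constant}. \tag{19}
$$

We check below that the degree-zero part of $\mathcal P_\beta$ is nonzero. Thus $\Sigma$ expands in homogeneous terms. Its lowest term $\Sigma_0$ has positive degree, and $\delta^i\Sigma=\delta_0^i\Sigma_0+(\text{higher degree})$. The lowest homogeneous part of a relation among some of the $\delta^i\Sigma$ is a relation among the corresponding $\delta_0^i\Sigma_0$. So it suffices to find $n_\beta$ independent functions among the latter.

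Normalize $Q_j=1$, so that $r_j=(q'-m_jq)/(t_j-s)$. This leaves $n_\beta$ relevant initial values at a point $s_0\notin\{t_j\}$. It is enough to prove:

$(*)$ *On a nonempty Zariski-open set of initial values for Eq. (19), the function $\Sigma_0(s)$ determines these values up to finitely many choices.*

Indeed, if the $\delta_0^i\Sigma_0$ had transcendence degree less than $n_\beta$, their Jacobian in the initial values would have rank less than $n_\beta$ everywhere. The constant rank theorem would give a curve in that open set along which every Taylor coefficient of $\Sigma_0$ at $s_0$ is constant. This contradicts $(*)$.

In Sects. 4.2–4.4 all functions solve Eq. (19), and a tilde marks a second generic solution with the same $\Sigma_0$. We shall use the following observation.

$(**)$ *If a nonzero form of degree $\nu>0$ in $(q,q')$ over $\mathbb C(s)$ equals a form of degree $\nu$ in $(\tilde q,\tilde q')$, then $\tilde q=cq$ for a constant $c$.*

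Otherwise $(q,\tilde q)\mapsto(2q,\tilde q/2)$ would belong to the Galois group, and it would multiply the two sides by different numbers.

### 4.2 The unitary class

The degree-zero part $\kappa$ of $(R(t_i,t_j))$ has entries

$$
\kappa_{jj}=m_j^2-t_j,\qquad\kappa_{ij}=\frac{m_j-m_i}{t_i-t_j}.
$$

Its principal minors are nonzero polynomials, with top-degree terms $\prod m_j^2$. With $\mathbf r=(r_j)$, Eqs. (4) and (6) give

$$
\Sigma_0=q'^2-sq^2-\mathbf r^t\kappa^{-1}\mathbf r.
$$

By $(**)$, $\tilde q=cq$. The coefficient of $q^2$ is $-s+O(s^{-2})$ at infinity, so $c^2=1$. The coefficient of $(s-t_j)^{-2}$ is the form $-(\kappa^{-1})_{jj}(q'-m_jq)^2$, which is generically nonzero and determines $m_j$. This proves $(*)$.

### 4.3 The orthogonal class

The degree-zero parts of $b(t_j)$ and $D(t_i,t_j)$ are $\frac12$ and

$$
D^0_{ij}=\frac{t_i+t_j-2m_im_j+2\kappa_{ij}}{4(t_i-t_j)},\qquad D^0_{jj}=0.
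$$

We claim that the resulting Pfaffian $\Pi_k^0$ is a nonzero polynomial in $m$ for every set of distinct real loci.

Let $H$ have entries $1/(t_i-t_j)$ and zero diagonal. Then $[\operatorname{diag}(t),H]=\mathbf 1\mathbf 1^t-\mathbb I$, so every real $v\in\ker H$ satisfies $(\mathbf 1^tv)^2=v^tv$. Hence $\dim\ker H\le1$, and the antisymmetric matrix $H$ is invertible for even $k$. The top-degree term of $\Pi_k^0$ is then a nonzero multiple of $\prod_jm_j$. For odd $k$, expansion along the border gives nonzero multiples of the distinct top-degree monomials $\prod_{i\ne j}m_i$. This proves the claim.

Equation (9) gives $\Sigma=\Pi_{k+1}(t,s)/\Pi_k(t)$. By Eq. (13), the lowest terms of $b(s)$ and $d(t_j)$ are $\frac12q$ and $\frac12r_j'+\frac14q$. Expanding along the row of the locus $s$, we obtain

$$
\Sigma_0=c_0q+\sum_jc_jr_j',\qquad c_j=\pm\frac{\Pi^0_{k-1}(t\setminus t_j)}{2\,\Pi_k^0(t)}\quad(j\ge1).
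$$

All the coefficients depend only on $m$ and the fixed loci, and $c_0=\frac12$ if $k=0$.

The coefficient of $(s-t_j)^{-2}$ is $c_j(q'-m_jq)$, which is generically nonzero. Thus $(**)$ gives $\tilde q=cq$, and the double poles give $\tilde m=m$. Then $\tilde\Sigma_0=c\Sigma_0$, so $c=1$. This proves $(*)$.

### 4.4 The symplectic class

For $k=0$ we have $2\Sigma_0=q'^2-sq^2-q\tau$. Its first two derivatives are $-\frac12q^2-q'\tau$ and $-\frac12qq'-sq\tau$. The Jacobian of these three functions in $(q,q',\tau)$ is nonzero at $s=0$, $(q,q',\tau)=(1,0,0)$, which settles this case.

Let $k\ge1$. In $([g](t_i,t_j))$, list the first indices of all blocks before the second ones. By Eq. (10), the degree-zero part of this matrix is

$$
M=\begin{pmatrix}Z&\kappa-\frac12U\mathbf 1^t\\-\kappa+\frac12\mathbf 1U^t&-2D^0\end{pmatrix},
$$

where now $U=(U_j)$ and $Z=(Z_{ij})$. Setting $U=Z=0$ shows that generically $N=M^{-1}$ exists and $N_{j,k+j}\ne0$ for all $j$. We also require $\Pi_k^0\ne0$ and $q'(t_j)\ne m_jq(t_j)$.

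Put $\xi_j=V_j-\tau U_j$, $\eta_j=\xi_x(t_j)=\tau-r_j$, and $v=(\xi_1,\dots,\xi_k,\eta_1,\dots,\eta_k)^t$. Under Eq. (19),

$$
\xi_j'=r_j+U_j\tau',\qquad\eta_j'=\tau'-r_j'.
$$

By Eq. (5), these are also the lowest terms of $\omega(t_j)$ and $\omega_x(t_j)$. Hence Eqs. (11) and (12) give

$$
2\Sigma_0=q'^2-sq^2-q\tau+v^tNv'. \tag{20}
$$

The functions $\tau',\xi_j',\eta_j'$ are linear forms in $(q,q')$ over $\mathbb C(s)$. They are linearly independent over $\mathbb C$, as one sees by comparing first the double poles and then the simple poles. We recover the initial values in three steps.

*Step 1: $q$ and $m$.* Continuation around $t_j$ adds a nonzero constant to $\xi_j$ and changes nothing else. It therefore adds a nonzero multiple of $(Nv')_j$ to $\Sigma_0$. This linear form has coefficient $-N_{j,k+j}(q'-m_jq)$ at $(s-t_j)^{-2}$. From $(**)$ we obtain $\tilde q=cq$, and then $\tilde m=m$.

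With $\Delta=\tilde U-U$, there are consequently constants $\gamma_0,\dots,\gamma_k$ such that

$$
\tilde\tau=c\tau+\gamma_0,\qquad\tilde\xi_j=c(\xi_j+\Delta_j\tau)+\gamma_j.
$$

Lemma 2, with $X_0=-2\tau$ and $X_j=\xi_j-U_j\tau$, shows that $q,q',\tau,\xi_1,\dots,\xi_k$ are algebraically independent over $\mathbb C(s)$. We may thus compare coefficients in $\tilde\Sigma_0=\Sigma_0$. The coefficient of $q^2$ in Eq. (20) is $-s+O(s^{-1})$, so $c^2=1$. Reversing the signs of $\tilde q,\tilde\tau,\tilde V_j$ preserves $\tilde\Sigma_0$, so we may assume $c=1$.

*Step 2: $U$ and $Z$.* The coefficients of $\xi_j$ give $(\tilde N\tilde v')_j=(Nv')_j$ for $j\le k$. Since $\tilde v'-v'$ is a constant vector times $\tau'$, linear independence shows that the first $k$ rows of $N$ and $\tilde N$ agree. Hence $\tilde N-N=\operatorname{diag}(0,C)$ with $C$ antisymmetric.

Let $\tilde M_2$ consist of the last $k$ rows of $\tilde M$; it has rank $k$. The last $k$ rows of $M-\tilde M=M(\tilde N-N)\tilde M$ read

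$$
(\mathbf 1\Delta^t,\ 0)=4D^0C\,\tilde M_2. \tag{21}
$$

For even $k$, the condition $\Pi_k^0\ne0$ says that $D^0$ is invertible. The right block of Eq. (21) gives $D^0CD^0=0$, so $C=0$.

For odd $k$, the same condition implies that $D^0$ has rank $k-1$ and that $\mathbf 1$ is not in its range. Then Eq. (21) gives $\Delta=0$ and $D^0C=0$. So the antisymmetric matrix $C$ has rank at most one, and again $C=0$.

In both cases $\tilde M=M$, that is, $\tilde U=U$ and $\tilde Z=Z$.

*Step 3: $\tau$ and $V$.* Now $\tilde v-v$ is the constant vector $\gamma=(\gamma_1,\dots,\gamma_k,\gamma_0,\dots,\gamma_0)^t$. Equation (20) gives $2\gamma_0\tau'+\gamma^tNv'=0$. Linear independence and the invertibility of $N$ force $\gamma=0$.

This proves $(*)$ and completes the proof of Theorem 2. ∎

We add three comments.

* The density and its derivatives have the same transcendence degree as the reduced system of Sect. 4.1. Each unknown of that system is therefore algebraic over $\mathbb C(s)(J_k^\beta,\partial_sJ_k^\beta,\dots)$. In particular, the Hastings–McLeod function is an algebraic function of $s$ and the unknowns of *any* system computing $J_k^\beta$. This includes the system of Ref. [4], in which it does not appear explicitly.
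* For $k\ge2$, $J_k^4$ is not an algebraic function of $s$, the orthogonal and unitary densities at subsets of the loci, the symplectic densities at no more than one of the loci, and their derivatives. Those functions are all algebraic over the field generated by $s$ and the functions of Theorem 1 other than the $Z_{ij}$. By the first comment, $Z_{12}$ would be algebraic over that field too.
* The upper bound of one equation per locus holds for every scalar kernel satisfying the criteria of Ref. [2], when one endpoint moves and the loci avoid the fixed endpoints and the zeros of the polynomial $m(x)$ in those criteria. By Sects. II B–D of that reference, $(Q(t_j),P(t_j))$ obeys a linear system over the field of Tracy–Widom unknowns, and $R(t_i,t_j)$ is bilinear in these pairs. The logarithmic derivative of the density thus depends on each pair only through its ratio. Theorem 2 shows that this general bound cannot be lowered.

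## 5. Conclusion and perspectives

We have determined the exact order in the endpoint of the soft-edge Jánossy densities with fixed loci inside the interval. For $k=0,1,2,3$ it equals $3,4,5,6$ in the orthogonal and unitary classes, and $4,7,11,16$ in the symplectic class. The quadratic growth comes from the integrals $Z_{ij}$. Their orthogonal counterparts drop out because the $(1,1)$ entry of the orthogonal Jánossy kernel reduces to $\epsilon(x-y)$ inside the interval.

The lower bounds apply to every algebraic system in $s$, however it is derived, and require no genericity of the loci. They count unknowns and do not measure numerical cost. In particular, they place no restriction on the evaluation of Fredholm determinants or Pfaffians by quadrature.

Several questions are not settled here.

* At the hard edge the gap probability is classical for nonnegative integer Bessel index, so the exact order should depend on the index. Our proof of Theorem 1 uses exponential decay at $+\infty$, which would need a replacement.
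* For $\beta=1$ with loci below $s$, the double integrals in Sect. 2.2 survive. We expect quadratic growth in that case.
* The exact orders for $p\ge1$ additional unspecified particles in the interval, and for loci that move with $s$, remain to be found.
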